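# Event-triggered moving horizon estimation: how many events occur after the disturbances stop?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a robustly stable event-triggered estimator can stop communicating once the disturbances have stopped. The answer depends on the smoothness of the model. For exponentially detectable nonlinear systems, we give an event-triggered moving horizon estimation (ET-MHE) scheme that is robustly globally exponentially stable under arbitrary disturbances. Suppose the disturbances are exactly zero from some unknown time on. Then the number of events up to time $t$ is $O(\ln t)$ for Lipschitz models. It is $o(\ln t)$ for smooth models with bounded derivatives, along trajectories in the interior of the state set. It is bounded for analytic models on semianalytic state sets. The first two bounds are worst-case optimal among all deterministic, robustly exponentially stable schemes. At a given convergence rate, the Lipschitz bound is sharp up to an additive constant, and no single function of order $o(\ln t)$ bounds the count for all smooth models.

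## I. INTRODUCTION

Moving horizon estimation (MHE) reconstructs the state of a nonlinear system by fitting a model trajectory to recent measurements. With a discounted cost, it is robustly globally exponentially stable (RGES) if the system is exponentially incrementally input/output-to-state stable (i-IOSS) and the horizon is long enough [3], [4]. Krauss, Schiller, Lopez and Müller [1] showed that RGES is preserved when data are sent, and the optimization is solved, only at events. A later scheme [2] sends one measurement per event. Both works assess the savings by simulation.

One would expect such an estimator to fall silent when nothing disturbs the plant any more. The scheme of [1] need not do so, because its threshold is proportional to the residual of the last fit and shrinks with the estimation error. For a scalar linear plant without noise, its inter-event times stay bounded forever (Section VII).

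Absolute thresholds can make transmissions stop, as shown in [5], but the resulting stability is only practical. Deadbeat observers [6] recover the state exactly, but need more than detectability. For a merely detectable system, a hidden state can remain invisible for an arbitrarily long time and then excite an unstable mode. To our knowledge, it has not been determined how many events this forces.

This paper answers the question with one ET-MHE scheme, which has the cost function and horizon condition of [1] and uses no information on the regularity of the model. Let $N_t$ be the number of events up to time $t$. For exponentially i-IOSS systems whose disturbances are eventually zero, we prove the following.

| Model (Definition 2) | Proposed scheme | Lower bound for all deterministic RGES schemes |
|---|---|---|
| Lipschitz | $\ln t/\ln\kappa_1+O(1)$ | the same, at equal convergence rate |
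| $C^r$, linear output of rank $\ge n-1$ | $\ln t/\ln\kappa_r+O(1)$ | the same, at equal convergence rate |
| $C^\infty$ | $o(\ln t)$ | any prescribed $\psi(t)=o(\ln t)$ |
| analytic | $O(1)$ | |

Here $n$ is the state dimension and $\kappa_r>1$ is explicit. The two middle rows require bounded derivatives and a trajectory that is eventually interior to the state set. Each lower bound holds for a suitable planar system in the class.

The proofs use several known ideas. The stability analysis builds on [1], [3]. Noetherian rings have long been used to obtain finiteness results in observability [7]. That smooth maps behave almost algebraically at small scales is a theme of Yomdin's work [8]. The chains of refuted estimates that we count are eluder sequences in the sense of [9], and the adversary in our lower bound follows the mistake trees of [10]. The main technical step is a Noetherian property for smooth functions on small balls (Lemma 3), which detectability allows us to apply uniformly in time.

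Section II fixes the setting, and Section III describes the scheme. Sections IV and V establish stability and the upper bounds. Section VI contains the lower bounds, and Section VII gives two examples.

*Notation.* We write $\|x\|$ for the Euclidean norm and $\|x\|_P^2=x^\top Px$. The extreme eigenvalues of $P$ are $\lambda_{\min}(P)$ and $\lambda_{\max}(P)$, and $\lambda_{\max}(P_2,P_1)$ is the largest generalized eigenvalue. The closed ball of radius $\delta$ around $x$ is $B(x,\delta)$.

## II. PRELIMINARIES AND PROBLEM SETUP

The plant is
$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t).\tag{1}$$
The state and the disturbance belong to closed sets $\mathbb X\subseteq\mathbb R^n$ and $\mathbb W\subseteq\mathbb R^q$ with $0\in\mathbb W$. The disturbance includes the measurement noise. The input $u_t\in\mathbb U$ is known on both sides of the channel. The maps $f$ and $h$ are continuous, with values in $\mathbb X$ and $\mathbb R^p$. We abbreviate $f_j=f(\cdot,u_j,0)$ and $h_j=h(\cdot,u_j,0)$.

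**Assumption 1 (Exponential i-IOSS).** There are $P_1,P_2,Q,R\succ0$ and $\eta\in(0,1)$ such that any two trajectories of (1) with the same input satisfy, for all $t\ge0$,
$$\|x_t-\tilde x_t\|_{P_1}^2\le\eta^t\|x_0-\tilde x_0\|_{P_2}^2+\sum_{j=0}^{t-1}\eta^{t-j-1}\big(\|w_j-\tilde w_j\|_Q^2+\|y_j-\tilde y_j\|_R^2\big).\tag{2}$$

This is the assumption of [1], since $Q$, $R$ and $\eta$ can always be enlarged.

**Definition 1 (RGES [4]).** An estimator is RGES if there are $C_x,C_w>0$ and $\lambda_x,\lambda_w\in[0,1)$ such that the error $\hat e_t=x_t-\hat x_t$ satisfies
$$\|\hat e_t\|\le C_x\lambda_x^t\|\hat e_0\|+C_w\sum_{j=0}^{t-1}\lambda_w^{t-j-1}\|w_j\|$$
for all $t$, all $x_0,\hat x_0\in\mathbb X$, and all inputs and disturbances.

The following classes are used only for counting events.

**Definition 2 (Regularity).** Let $L>1$.

- The system is of class $\mathcal S_1(L)$ if, in some norm on $\mathbb R^n$, all maps $f(\cdot,u,0)$ are $L$-Lipschitz on $\mathbb X$, and the maps $h(\cdot,u,0)$ are Lipschitz uniformly in $u$.
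- It is of class $\mathcal S_r(L)$, $2\le r\le\infty$, if these maps have $C^r$ extensions to $\mathbb R^n$ with the same Lipschitz properties, and their derivatives of each finite order $1\le i\le r$ are bounded uniformly in $x$ and $u$.
- It is *analytic* if $\mathbb X$ is semianalytic (for instance $\mathbb R^n$ or a polyhedron) and, for each $u$, these maps extend real-analytically to a neighborhood of $\mathbb X$.

## III. ET-MHE SCHEME

At an event, the estimator first tests whether the new data can be explained without any new disturbance. It moves its estimation window only if this fails.

Fix a horizon $M\ge1$ with $4\lambda_{\max}(P_2,P_1)\eta^M<1$, as in [1]. We can then choose $\sigma>0$ and $\rho\in(\eta,1)$ such that
$$(4+2\sigma)\beta<1,\qquad\beta:=\lambda_{\max}(P_2,P_1)(\eta/\rho)^M.\tag{3}$$
Every $\rho\in(\eta,1)$ is admissible if $M$ is large enough.

For a time $\tau$, let $M_\tau=\min\{\tau,M\}$. A *candidate* is a point
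$$\theta=(\xi,\omega_{\tau-M_\tau},\dots,\omega_{\tau-1})\in\Theta_\tau:=\mathbb X\times\mathbb W^{M_\tau}.$$
We set $\omega_j=0$ for $j\ge\tau$. Let $x_j(\theta)$ and $y_j(\theta)$ be the states and outputs of (1) started from $\xi$ at time $\tau-M_\tau$ and driven by the $\omega_j$. For a parameter $\alpha\ge0$, the cost of [1] is
$$J_\tau(\theta)=2\eta^{M_\tau}\|\xi-\hat x_{\tau-M_\tau}\|_{P_2}^2+(\alpha+1)\sum_{j=\tau-M_\tau}^{\tau-1}\eta^{\tau-j-1}\big(2\|\omega_j\|_Q^2+\|y_j(\theta)-y_j\|_R^2\big).$$
Its sublevel sets are compact, so its minimum is attained.

The scheme stores the end $\tau_t$ of the current window, a candidate $\theta_t\in\Theta_{\tau_t}$, and a level $d_t\ge0$. Let $\epsilon_t$ be the last event time before $t$, or $0$ if there is none. The event-triggering mechanism (ETM) schedules an event at $t\ge1$ if and only if
$$\sum_{j=\epsilon_t}^{t-1}\eta^{t-j-1}\|y_j-h_j(\hat x_j)\|_R^2>\sigma\rho\,d_{t-1}.\tag{4}$$

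**Algorithm 1.** Set $\tau_0=0$, $\theta_0=\hat x_0$ and $d_0=0$. At each $t\ge1$, with $\tau=\tau_{t-1}$:

1. If there is no event, set $(\tau_t,\theta_t,d_t)=(\tau,\theta_{t-1},\rho d_{t-1})$.
2. If there is an event, send $y_{\epsilon_t},\dots,y_{t-1}$ to the estimator, which looks for $\theta\in\Theta_\tau$ with
$$J_\tau(\theta)\le d_\tau,\qquad y_j(\theta)=y_j\quad(\tau\le j<t).\tag{5}$$
   - *Refit.* If (5) is feasible, let $\theta_t$ be any solution, and set $\tau_t=\tau$ and $d_t=\rho d_{t-1}$.
   - *Restart.* Otherwise set $\tau_t=t$, let $\theta_t$ minimize $J_t$, and set $d_t=\max\{\rho d_{t-1},J_t(\theta_t)\}$.
3. Set $\hat x_t=x_t(\theta_t)$. After an event, return $\hat x_t$ and $d_t$ to the ETM.

**Remark 1.** Between events we have $\hat x_t=f_{t-1}(\hat x_{t-1})$, so both sides only run an open-loop prediction. An event requires at most two problems, each with at most $n+Mq$ unknowns. We assume that they are solved exactly and globally. Unlike in [1], a packet may contain more than $M$ measurements, and the number of equations in (5) grows with $t-\tau$.

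**Proposition 1.** For every $t$, with $\tau=\tau_t$,
$$J_\tau(\theta_t)\le d_\tau,\qquad d_t=\rho^{t-\tau}d_\tau,\qquad\sum_{j=\tau}^{t-1}\eta^{t-j-1}\|y_j(\theta_t)-y_j\|_R^2\le\sigma d_t.\tag{6}$$
The first event, if there is one, is a restart, and $d_t>0$ from then on.

*Proof.* The first two relations hold by construction. The sum is zero at $t=0$ and at events. At any other time, its terms with $j<\epsilon_t$ vanish, and the remaining terms form the left side of (4). This proves (6).

Let $t$ be the first event time. Then $d_{t-1}=0$, and $\hat x_0,\dots,\hat x_{t-1}$ is a disturbance-free trajectory. All residuals before time $t-1$ vanish, so $h_{t-1}(\hat x_{t-1})\ne y_{t-1}$. The only candidate with $J_0\le0$ generates this trajectory, so (5) is infeasible. A candidate with $J_t=0$ would generate the same trajectory on its window and reproduce $y_{t-1}$, which is impossible. Hence $d_t=\min J_t>0$, and the level stays positive. ∎

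## IV. STABILITY ANALYSIS

We first prove RGES for arbitrary disturbances. We then show that the window eventually stops moving if the disturbances stop.

**Theorem 1 (RGES).** Let Assumption 1 and (3) hold, and put $c_w=2+2(1+\sigma)(\alpha+1)$. Then, for all $t\ge0$,
$$\|\hat e_t\|_{P_1}^2\le\frac{(4+2\sigma)\rho^t\|\hat e_0\|_{P_2}^2+c_w\sum_{j=0}^{t-1}\rho^{t-j-1}\|w_j\|_Q^2}{1-(4+2\sigma)\beta}.$$
In particular, Algorithm 1 is RGES with $\lambda_x=\lambda_w=\sqrt\rho$.

*Proof.* Let $\pi_s=2\eta^{M_s}\|\hat e_{s-M_s}\|_{P_2}^2$ and $\tau=\tau_t$. Apply (2) on $[\tau-M_\tau,t]$ to the true trajectory and that of $\theta_t$. Split the initial term and the disturbance terms with $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. By (6),
$$\|\hat e_t\|_{P_1}^2\le\eta^{t-\tau}\big(\pi_\tau+J_\tau(\theta_t)\big)+\sigma d_t+2\sum_{j=\tau-M_\tau}^{t-1}\eta^{t-j-1}\|w_j\|_Q^2.$$
Define
$$E_t=\rho^{-t}\|\hat e_t\|_{P_1}^2,\quad D_t=\rho^{-t}d_t,\quad\Pi_t=\rho^{-t}\pi_t,\quad W_t=\sum_{j=0}^{t-1}\rho^{-j-1}\|w_j\|_Q^2.$$
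Using $\eta<\rho$ and (6) again,
$$E_t\le\Pi_\tau+(1+\sigma)D_t+2(W_t-W_{\tau-M_\tau}).\tag{7}$$

The sequence $D_t$ is nondecreasing. It equals the maximum of $\rho^{-s}\min J_s$ over the restart times $s\le t$, or zero if there are none. Evaluating $J_s$ at the true trajectory gives
$$D_t\le\max_{s\le t}\Pi_s+2(\alpha+1)W_t.\tag{8}$$
Moreover,
$$\Pi_s\le2\|\hat e_0\|_{P_2}^2\quad(s<M),\qquad\Pi_s\le2\beta E_{s-M}\quad(s\ge M).\tag{9}$$
For $\bar E_t=\max_{s\le t}E_s$, inequalities (7)–(9) yield
$$\bar E_t\le(2+\sigma)\big(2\|\hat e_0\|_{P_2}^2+2\beta\bar E_t\big)+c_wW_t.$$
By (3), we can solve for $\bar E_t$, which gives the bound. RGES follows by taking square roots. ∎

**Lemma 1.** If, in addition, $w_j=0$ for all $j\ge T$, then there are only finitely many restarts.

*Proof.* Suppose there are infinitely many, so that $\tau_t\to\infty$. Since $W_t$ is bounded, Theorem 1, (8) and (9) show that $E_t$, $\Pi_t$ and $D_t$ are bounded. Put $D=\lim D_t$ and $\Pi=\limsup\Pi_t$. Proposition 1 gives $D>0$.

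The last term in (7) vanishes once $\tau_t\ge T+M$. Hence (7) and (9) imply $\Pi\le2\beta(\Pi+(1+\sigma)D)$. By (3),
$$\Pi\le\frac{2\beta(1+\sigma)}{1-2\beta}\,D<D.$$
Thus some restart time $\tau\ge T+M$ satisfies $\pi_\tau<d_\tau$. The true candidate $(x_{\tau-M},0,\dots,0)$ has cost $\pi_\tau$ and reproduces all later outputs. It solves (5) at every later event, so no further restart occurs. This is a contradiction. ∎

## V. NUMBER OF EVENTS

Put
$$\mu=\sqrt\eta,\qquad\lambda=\sqrt\rho,\qquad\kappa_r=\frac{\ln(L/\mu^r)}{\ln(L/\lambda)}>1.$$

**Theorem 2 (Events after the disturbances stop).** Let Assumption 1 and (3) hold. Consider any run of Algorithm 1 in which $w_j=0$ for all $j\ge T$, for some $T$. In (ii) and (iii), assume also that $x_t$ lies in the interior of $\mathbb X$ for all large $t$.

(i) If the system is of class $\mathcal S_1(L)$, then $N_t\le\ln t/\ln\kappa_1+O(1)$.

(ii) If it is of class $\mathcal S_r(L)$ with $2\le r<\infty$, and $h(x,u,0)=Cx$ with $\operatorname{rank}C\ge n-1$, then $N_t\le\ln t/\ln\kappa_r+O(1)$.

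(iii) For every $\varepsilon>0$ there is a finite $r=r(\varepsilon,n,\eta,\rho,L)$ such that $N_t\le\varepsilon\ln t+O(1)$ for all systems of class $\mathcal S_r(L)$. In particular, $N_t=o(\ln t)$ for systems of class $\mathcal S_\infty(L)$.

(iv) If the system is analytic, then only finitely many events occur.

The $O(1)$ terms, the speed of convergence in $o(\ln t)$ and the number of events in (iv) may depend on the system and the run.

### A. The Lipschitz and analytic cases

Throughout the proof we may assume that there are infinitely many events. By Proposition 1 and Lemma 1, there is a last restart $\tau$, and $d_\tau>0$. Fix $S\ge\max\{\tau,T\}$. For (ii) and (iii), take $S$ so large that $x_j$ is interior for all $j\ge S$.

Let $t_1<t_2<\cdots$ be the event times after $S$, all of which are refits. Put $z_j^k=x_j(\theta_{t_k})$. For $j\ge S$, both $z^k$ and $x$ are disturbance-free trajectories. Below, $c$ denotes positive constants that may change from line to line and do not depend on $k$ or on any time index.

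All $\theta_{t_k}$ lie in the compact set $\{J_\tau\le d_\tau\}$, so the points $z_S^k$ form a bounded set. By (5) and (2), there is $c_0>0$ such that
$$h_j(z_j^k)=y_j\quad(S\le j<t_k),\qquad\|z_j^k-x_j\|\le c_0\mu^j\quad(S\le j\le t_k).\tag{10}$$
At $t=t_{k+1}$, the right side of (4) equals $\sigma D_\tau\rho^{t_{k+1}}$. The weights on the left sum to at most $1/(1-\eta)$. Therefore
$$\max_{t_k\le j<t_{k+1}}\|y_j-h_j(z_j^k)\|\ge c^{-1}\lambda^{t_{k+1}}.\tag{11}$$

*Proof of (i).* By (10) and the Lipschitz bounds, the left side of (11) is at most $cL^{t_{k+1}-t_k}\mu^{t_k}$. Taking logarithms gives $t_{k+1}\ge\kappa_1t_k-c$. With this constant, $t_k-c/(\kappa_1-1)$ is eventually positive and then grows by a factor of at least $\kappa_1$ at each step. The claim follows. ∎

*Proof of (iv).* Frisch's theorem [11, Théorème (I,9)] states that the germs of real-analytic functions along a compact semianalytic subset of $\mathbb R^n$ form a Noetherian ring. Apply it to the intersection of $\mathbb X$ with a closed ball containing all $z_S^k$. Since each $f_j$ maps $\mathbb X$ into itself, the functions
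$$\varphi_a(\xi)=\sum_{j=t_a}^{t_{a+1}-1}\|y_j-h_j(f_{j-1}\circ\cdots\circ f_S(\xi))\|^2$$
belong to this ring. Hence some $\varphi_b$ lies in the ideal generated by $\varphi_1,\dots,\varphi_{b-1}$. These generators vanish at $z_S^b$ by (10), whereas $\varphi_b(z_S^b)>0$ by (11). This is a contradiction. ∎

### B. The smooth case

The derivatives of the open-loop flow can grow exponentially in time, so smoothness cannot be used directly. We replace the flow by that of a contracting local observer, which agrees with it on trajectories that fit the data. The observer is used only in the proof. Its construction is a block version of the stabilizing output injection for uniformly detectable linear systems [12].

**Lemma 2.** In the above setting, let the system be of class $\mathcal S_r(L)$ with $2\le r<\infty$. There are $\delta_1,c_1>0$ and $C^r$ maps $\nu_{s,j}:\mathbb R^n\to\mathbb R^p$, $S\le s\le j$, with the following properties.

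(a) All partial derivatives of $\nu_{s,j}$ of orders $0,\dots,r$ are bounded by $c_1$ on $B(x_s,\delta_1)$.

(b) $\nu_{s,j}(z_s^k)=0$ whenever $s\le j<t_k$.

(c) For $s\le t_k$, we have $\displaystyle\max_{s\le j<t_{k+1}}\|\nu_{s,j}(z_s^k)\|\ge c^{-1}\lambda^{t_{k+1}}L^{s-t_{k+1}}$.

*Proof.* Choose $m\ge1$ with $\eta^m\lambda_{\max}(P_2)\le\lambda_{\min}(P_1)/16$. For $i\ge S$, let $\Phi_i=f_{i+m-1}\circ\cdots\circ f_i$. Let $H_i(\xi)$ stack the $m$ disturbance-free outputs generated from $\xi$ at time $i$. Put $A_i=D\Phi_i(x_i)$ and $C_i=DH_i(x_i)$.

Apply (2) over $m$ steps to the initial states $x_i$ and $x_i+\epsilon v$, divide by $\epsilon^2$, and let $\epsilon\to0$. This is allowed because $x_i$ is interior, and gives
$$\|A_iv\|^2\le\|v/4\|^2+\|\varkappa C_iv\|^2,\qquad\varkappa^2=\lambda_{\max}(R)/\lambda_{\min}(P_1).$$
Thus $(v/4,\varkappa C_iv)\mapsto A_iv$ is a linear map of norm at most one on a subspace. Extend it by zero on the orthogonal complement, and write the extension as $[U_1\ U_2]$. Then $K_i=\varkappa U_2$ satisfies $\|K_i\|\le\varkappa$ and $\|A_i-K_iC_i\|\le1/4$.

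Define
$$F_i(\xi)=\Phi_i(\xi)+K_i\big(H_i(x_i)-H_i(\xi)\big).$$
We have $F_i(x_i)=x_{i+m}$, and the derivatives of $F_i$ of orders $1,\dots,r$ are bounded uniformly in $i$. Since $r\ge2$, there is $\delta_1>0$ with $\|DF_i\|\le1/2$ on $B(x_i,\delta_1)$ for all $i$. In particular, $F_i$ maps this ball into $B(x_{i+m},\delta_1)$.

Given $s$ and $\xi$, set $\zeta_s=\xi$ and $\zeta_{i+m}=F_i(\zeta_i)$ for $i=s,s+m,\dots$. At the remaining times, set $\zeta_j=f_{j-1}(\zeta_{j-1})$. Define $\nu_{s,j}(\xi)=y_j-h_j(\zeta_j)$. Thus $\zeta$ follows the disturbance-free dynamics, except that $K_i(\nu_{s,i},\dots,\nu_{s,i+m-1})$ is added at the end of each block. Property (b) follows from (10) by induction on $j$.

For (a), let $\Psi_l(\xi)=\zeta_{s+lm}$. On $B(x_s,\delta_1)$ we have $\|D\Psi_l\|\le1$. For $2\le a\le r$, the chain rule gives
$$\|D^a\Psi_{l+1}\|\le\tfrac12\|D^a\Psi_l\|+p_a\big(\|D\Psi_l\|,\dots,\|D^{a-1}\Psi_l\|\big),$$
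where the polynomial $p_a$ does not depend on $s$ or $l$. By induction on $a$, these derivatives are bounded uniformly in $s$ and $l$. Each $y_j-\nu_{s,j}$ is the composition of some $\Psi_l$ with at most $m$ maps with uniformly bounded derivatives. Since also $\nu_{s,j}(x_s)=0$, (a) follows.

For (c), take $\xi=z_s^k$ and denote the maximum in (c) by $\bar\nu$. In the norm $|\cdot|$ of Definition 2,
$$|\zeta_{j+1}-z_{j+1}^k|\le L|\zeta_j-z_j^k|+c\bar\nu\qquad(s\le j<t_{k+1}).$$
Since $L>1$, this gives $\|y_j-h_j(z_j^k)\|\le cL^{t_{k+1}-s}\bar\nu$ for these $j$. Now use (11). ∎

*Proof of (ii).* Let $k$ be large and $s=t_k-1$. By (10), the points $z_s^k,\dots,z_s^{k+r}$ lie in $B(x_s,c_0\mu^s)\subseteq B(x_s,\delta_1)$. They satisfy $C\xi=y_s$, so they lie on one line. They are distinct, because for $a<b$ the trajectory $z^b$ fits a measurement in $[t_a,t_{a+1})$ that $z^a$ does not fit.

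For $s\le j<t_{k+1}$, each component of $\nu_{s,j}$ vanishes at the last $r$ of these points. The remainder formula for Lagrange interpolation and Lemma 2(a) give $\|\nu_{s,j}(z_s^k)\|\le c\mu^{rs}$. Comparison with Lemma 2(c) yields $t_{k+1}\ge\kappa_rt_k-c$. We conclude as in (i). ∎

With several unmeasured directions, interpolation along a line is no longer available, and rings of smooth functions are not Noetherian. The next lemma provides a substitute. Its proof uses Robinson's field of asymptotic numbers [13] and the following theorem [14, §5.2.6, Theorem 1]. Let $\mathbb F$ be a field that is complete for a nontrivial non-Archimedean absolute value. Then the *Tate algebra* $\mathbb F\langle X_1,\dots,X_n\rangle$, consisting of the power series whose coefficients tend to zero, is Noetherian.

**Lemma 3.** Let $n\ge1$, and let $\ell_1,\ell_2,\dots$ be positive numbers. There are $r\ge2$ and $\delta_0>0$ such that the following is impossible for $0<\delta\le\delta_0$. There exist points $\xi_1,\dots,\xi_r\in B(0,\delta)\subset\mathbb R^n$ and real $C^r$ functions $g_1,\dots,g_r$, whose partial derivatives of orders $0,\dots,r$ are bounded by one on $B(0,\delta)$, such that
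$$g_a(\xi_b)=0\quad(a<b),\qquad|g_a(\xi_a)|\ge\delta^{\ell_a}\quad(1\le a\le r).$$

*Proof.* Otherwise, for every $r\ge2$ there is such a configuration $g_a^{(r)},\xi_a^{(r)}$ with radius $\delta_r\le1/r$.

Fix a nonprincipal ultrafilter $\mathcal U$ on the integers $r\ge2$. For a real sequence $\mathbf c=(c_r)$, put
$$v(\mathbf c)=\lim_{\mathcal U}\frac{\ln|c_r|}{\ln\delta_r}\in[-\infty,\infty],$$
where the quotient is $+\infty$ if $c_r=0$. Since $\delta_r\to0$, bounded sequences have $v\ge0$. The sequences with $v>-\infty$ form a ring, on which
$$v(\mathbf c\mathbf c')=v(\mathbf c)+v(\mathbf c'),\qquad v(\mathbf c+\mathbf c')\ge\min\{v(\mathbf c),v(\mathbf c')\}.$$
Its quotient by the ideal $\{v=\infty\}$ is a field, because a sequence with finite $v$ is nonzero on a set in $\mathcal U$ and can be inverted there. The absolute value $e^{-v}$ is non-Archimedean, and it is nontrivial because $v((\delta_r))=1$. Let $\mathbb F$ be the completion.

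In the following sequences, set the finitely many undefined entries to zero. For an index $a$ and a multi-index $\mathbf i$, let $c_{a,\mathbf i}\in\mathbb F$ be the class of
$$\big(\delta_r^{|\mathbf i|}\,\partial^{\mathbf i}g_a^{(r)}(0)/\mathbf i!\big)_r.$$
Then $v(c_{a,\mathbf i})\ge|\mathbf i|$, so $G_a=\sum_{\mathbf i}c_{a,\mathbf i}X^{\mathbf i}$ belongs to the Tate algebra. Let $\Xi_b\in\mathbb F^n$ be the class of $(\xi_b^{(r)}/\delta_r)_r$. Its coordinates have absolute value at most one, so evaluation at $\Xi_b$ is a ring homomorphism on this algebra.

We claim that $G_a(\Xi_b)$ is the class of $(g_a^{(r)}(\xi_b^{(r)}))_r$. Fix an integer $l\ge1$. For $r\ge\max\{a,b,l\}$, the value $g_a^{(r)}(\xi_b^{(r)})$ differs from its Taylor approximation of degree $l-1$ at zero by at most $(n\delta_r)^l/l!$. The terms of $G_a(\Xi_b)$ of degree at least $l$ have a sum with $v\ge l$. Hence the difference of the two elements has $v\ge l$. As $l$ is arbitrary, the claim follows.

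Consequently, $G_a(\Xi_b)=0$ for $a<b$, while $v(G_b(\Xi_b))\le\ell_b$ and so $G_b(\Xi_b)\ne0$. Thus no $G_b$ lies in the ideal generated by its predecessors. This contradicts the Noetherian property. ∎

*Proof of (iii).* Put $\Gamma=e^{1/\varepsilon}$, and let $r$ and $\delta_0$ be given by Lemma 3 for
$$\ell_a=1+\Gamma^a\,\frac{\ln(L/\lambda)}{\ln(1/\mu)}.$$
We claim that, for every large $k$,
$$t_{k+a}>\Gamma^at_k\quad\text{for some }a\in\{1,\dots,r\}.\tag{12}$$

Suppose (12) fails for some $k$. Put $s=t_k$, $\delta=c_0\mu^s$, and $\xi_a=z_s^{k+a-1}-x_s$ for $1\le a\le r$. By (10), $\xi_a\in B(0,\delta)$. By Lemma 2(c), there are a time $j_a\in[s,t_{k+a})$ and a component $g_a$ of $c_1^{-1}\nu_{s,j_a}(x_s+\cdot)$ such that
$$|g_a(\xi_a)|\ge c^{-1}(\lambda/L)^{t_{k+a}}\ge c^{-1}(\lambda/L)^{\Gamma^as}=c^{-1}\mu^{(\ell_a-1)s}.$$
For $b>a$ we have $j_a<t_{k+b-1}$, so Lemma 2(b) gives $g_a(\xi_b)=0$.

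If $k$ is large, then $\delta\le\min\{\delta_0,\delta_1\}$ and $c^{-1}\mu^{(\ell_a-1)s}\ge\delta^{\ell_a}$ for all $a\le r$. Together with Lemma 2(a), this contradicts Lemma 3. Hence (12) holds for all $k\ge k_0$, say.

Iterating (12) gives indices $k_0<k_1<\cdots$ with gaps at most $r$ and $t_{k_i}\ge\Gamma^{k_i-k_0}$. Therefore $t_k\ge\Gamma^{k-k_0-r}$ for $k\ge k_0$, which gives $N_t\le\varepsilon\ln t+O(1)$. ∎

## VI. LOWER BOUNDS

We now allow any *deterministic scheme*. At time $t$, the plant side knows $y_0,\dots,y_t$ and either stays silent or sends an arbitrary message, which counts as one event. The estimate $\hat x_t$ and any feedback are functions of $t$, $\hat x_0$, the inputs, and the messages received so far together with their times. The estimator may thus draw conclusions from silence, and it need not predict in open loop.

Consider the following perturbation of a linear saddle, with $\mathbb X=\mathbb W=\mathbb R^2$:
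$$x_{1,t+1}=Lx_{1,t}+g(x_{2,t})+w_{1,t},\qquad x_{2,t+1}=\mu x_{2,t},\qquad y_t=x_{1,t}+w_{2,t}.\tag{13}$$
Its output is linear in the state and has rank $n-1$.

**Theorem 3 (Optimality).** Let $L>1$ and $0<\eta<\rho<1$. In both statements below, the function $g$ can be chosen so that (13) satisfies Assumption 1 with rate $\eta$.

(i) For every finite $r\ge1$, there is $g$ such that (13) is of class $\mathcal S_r(L)$ and every deterministic RGES scheme with $\lambda_x\le\sqrt\rho$ has a disturbance-free run with $N_t\ge\ln t/\ln\kappa_r-O(1)$.

(ii) For every function $\psi(t)=o(\ln t)$, there is $g$ such that (13) is of class $\mathcal S_\infty(L)$ and every deterministic RGES scheme has a disturbance-free run with $N_t\ge\psi(t)$ for all large $t$.

*Proof.* *Step 1: detectability.* Let $g$ be Lipschitz. The difference of two trajectories satisfies $\Delta x_{2,t}=\mu^t\Delta x_{2,0}$ and, for $t\ge1$,
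$$|\Delta x_{1,t}|\le L|\Delta y_{t-1}|+L|\Delta w_{2,t-1}|+|\Delta w_{1,t-1}|+\operatorname{Lip}(g)\mu^{t-1}|\Delta x_{2,0}|.$$
Hence (2) holds with $\eta=\mu^2$, $P_1=I$ and large $P_2,Q,R$. The state map is $L$-Lipschitz in the norm $|x_1|+c|x_2|$ if $c>\operatorname{Lip}(g)/(L-\mu)$. Thus (13) is of class $\mathcal S_r(L)$ whenever $g$ is $C^r$ with bounded derivatives.

*Step 2: storing bits in the hidden state.* For a binary sequence $b=(b_1,b_2,\dots)$, put
$$\xi(b)=\mu+(1-\mu)\Big(\frac16+\sum_{i\ge1}2b_i4^{-i}\Big).$$
These points lie in a compact interval $I\subset(\mu,1)$. Let $\chi_0$ be smooth, compactly supported in $(\mu,1)$, and equal to one on $I$. Let $\chi$ be smooth and 1-periodic, with $\chi=0$ on $[0,\frac16]$ and $\chi=1$ on $[\frac12,\frac23]$. Define
$$\chi_k(\xi)=\chi_0(\xi)\,\chi\Big(4^{k-1}\Big(\frac{\xi-\mu}{1-\mu}-\frac16\Big)\Big),\qquad k\ge1.$$
At $\xi=\xi(b)$, the argument of $\chi$ lies in $b_k/2+[0,\frac16]$ modulo one. Hence $\chi_k(\xi(b))=b_k$.

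Let $\bar\lambda=\lambda$ in case (i) and $\bar\lambda=1$ in case (ii). For integers $1\le s_1<s_2<\cdots$, to be chosen in Step 4, set
$$g(\xi)=\sum_{k\ge1}a_k\chi_k(\mu^{-s_k}\xi),\qquad a_k=k\,\bar\lambda^{s_{k+1}}L^{s_k+1-s_{k+1}}.$$
For each finite $r$, the $C^r$ norm of the $k$th term is at most a constant times
$$a_k(4^k\mu^{-s_k})^r=\exp\big(s_k\ln(L/\mu^r)-s_{k+1}\ln(L/\bar\lambda)+O(k)\big).\tag{14}$$
So $g$ is $C^r$ with bounded derivatives whenever (14) is summable in $k$.

The $k$th term is supported in $(\mu^{s_k+1},\mu^{s_k})$. Along the disturbance-free trajectory from $x_0=(0,\xi(b))$, the value $g(x_{2,t})$ is therefore $a_kb_k$ at $t=s_k$, and zero at all other times.

*Step 3: forcing events.* Take $\hat x_0=0$. RGES gives $\|\hat e_t\|\le C_x\bar\lambda^t$ on all these trajectories. The outputs up to time $s_k$, and hence the messages up to that time, depend only on $b_1,\dots,b_{k-1}$.

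Fix these bits and let $k>2C_x$. The two choices of $b_k$ lead to values of $x_{1,s_{k+1}}$ that differ by
$$a_kL^{s_{k+1}-s_k-1}=k\bar\lambda^{s_{k+1}}>2C_x\bar\lambda^{s_{k+1}}.$$
If both runs were silent on $(s_k,s_{k+1}]$, they would have the same estimate at time $s_{k+1}$, contradicting the error bound. So one choice of $b_k$ forces an event in this interval, whatever the later bits are. Choosing the bits inductively gives a single run with
$$N_t\ge k-1-2C_x\qquad(s_k\le t<s_{k+1}).\tag{15}$$

*Step 4: choosing the times.* For (i), let $s_1=1$ and $s_{k+1}=\lceil\kappa_rs_k\rceil+k^2$. The exponent in (14) is at most $-k^2\ln(L/\lambda)+O(k)$, so (14) is summable. Since $s_k=O(\kappa_r^k)$, the claim follows from (15).

For (ii), define for integers $t\ge2$
$$\varepsilon(t)=\sup_{t'\ge t}\frac{\max\{\psi(t'),\sqrt{\ln t'}\}}{\ln t'}.$$
This function is positive, nonincreasing, and tends to zero. Choose $s_1\ge2$ with $e^{1/(4\varepsilon(s_1))}\ge2$, and put $s_{k+1}=\lceil s_ke^{1/(4\varepsilon(s_k))}\rceil$. Then $s_{k+1}/s_k\to\infty$, so (14) is summable for every $r$.

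We also have $s_{k+1}\le s_ke^{1/(2\varepsilon(s_k))}$. For $s_k\le t<s_{k+1}$, monotonicity of $\varepsilon$ gives $\ln t\le\ln s_1+k/(2\varepsilon(t))$. Therefore
$$k\ge2\varepsilon(t)(\ln t-\ln s_1)\ge\psi(t)+\sqrt{\ln t}-o(1),$$
and (15) completes the proof. ∎

**Remark 2.** Theorem 2(iv) fails if the disturbances merely decay, however fast. Let $\bar w_t\in(0,1]$ be any sequence, and consider $x_{t+1}=Lx_t+w_t$, $y_t=x_t$, with $x_0=\hat x_0=0$. Take $w_{s_k}=a_kb_k$ and $w_t=0$ otherwise, where $\bar\lambda=1$ and $s_{k+1}$ is so large that $a_k\le\bar w_{s_k}$. RGES bounds the error by a constant on all these runs. The argument of Step 3 then forces infinitely many events for some disturbance with $|w_t|\le\bar w_t$.

## VII. EXAMPLES

First consider the unconstrained plant
$$x_{t+1}=2x_t+w_{1,t},\qquad y_t=x_t+w_{2,t},$$
with diagonal $Q\succ0$ and true disturbance $w\equiv0$. Algorithm 1 produces finitely many events by Theorem 2(iv). We show that the scheme of [1] has bounded inter-event times for every $\alpha\ge0$ and $M\ge1$.

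That scheme has an event at time $1$ and minimizes $J_s$ at each event time $s$. It then stays silent at time $t$ only if the left side of (4) is strictly less than $\alpha\eta^{t-s}\bar d$, where $\bar d$ is the value of the sum in $J_s$ at the minimizer.

Put $m=M_s$ and $e=\hat e_{s-m}$, and let $\Delta_0,\dots,\Delta_m$ be the differences between the candidate and true states in the window. The cost has the form
$$p_0(\Delta_0+e)^2+\sum_{i=0}^{m-1}\big(q_i(\Delta_{i+1}-2\Delta_i)^2+r_i\Delta_i^2\big)$$
with positive weights. Hence $\hat e_s=c'e$ and $\bar d=c''e^2$, where $c'$ and $c''$ depend only on $m$. The normal equations are tridiagonal with nonzero off-diagonal entries, and $e$ appears only in the first one. By back substitution, $\Delta_m=0$ forces $e=0$, so $c'\ne0$.

Silence at time $t$ thus requires $R\,4^{t-s-1}(c')^2e^2<\alpha c''e^2$. This fails after a number of steps that is bounded independently of $s$ and $e$. The number of events therefore grows linearly in $t$.

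As a second example, take
$$x_{1,t+1}=2x_{1,t}+u_t\sin x_{2,t}+w_{1,t},\qquad x_{2,t+1}=x_{2,t}/2,\qquad y_t=x_{1,t}+w_{2,t},$$
with $|u_t|\le1$. Assumption 1 holds by the argument of Step 1 above. The input can vanish for an arbitrarily long time before $x_2$ acts on the output. Hence there is no deadbeat observer, and no window of fixed length determines the future outputs. Nevertheless, by Theorem 2(iv), Algorithm 1 eventually falls silent for every input sequence and every disturbance that is eventually zero.

## VIII. CONCLUSION

For exponentially i-IOSS systems, the regularity of the model governs the worst-case number of events needed after the disturbances stop. Under the conditions of Theorem 2, one RGES scheme needs logarithmically many events for Lipschitz models, sublogarithmically many for smooth models, and finitely many for analytic models. Some smooth planar systems force every deterministic RGES scheme to communicate forever on a run without any noise.

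The counts are asymptotic, and they assume an exact model and exact solutions of the estimation problems. The order $r$ in Theorem 2(iii) is obtained nonconstructively. We have not determined the optimal constant for $C^r$ models, $2\le r<\infty$, outside the class of Theorem 2(ii).

## REFERENCES

[1] I. Krauss, J. D. Schiller, V. G. Lopez, and M. A. Müller, "Event-triggered moving horizon estimation for nonlinear systems," arXiv preprint, 2024.

[2] I. Krauss, V. G. Lopez, and M. A. Müller, "Robust stability of event-triggered nonlinear moving horizon estimation," arXiv:2510.04814, 2025.

[3] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[4] S. Knüfer and M. A. Müller, "Robust global exponential stability for moving horizon estimation," *Proc. IEEE Conf. Decision and Control*, 2018.

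[5] E. Petri, R. Postoyan, D. Astolfi, D. Nešić, and W. P. M. H. Heemels, "Decentralized event-triggered estimation of nonlinear systems," arXiv:2210.03368, 2022.

[6] S. E. Tuna, "Deadbeat observer: construction via sets," arXiv:1006.2713, 2010.

[7] E. D. Sontag, "On the observability of polynomial systems, I: Finite-time problems," *SIAM J. Control Optim.*, vol. 17, 1979.

[8] Y. Yomdin, "The set of zeroes of an 'almost polynomial' function," *Proc. Amer. Math. Soc.*, vol. 90, 1984; and "Volume growth and entropy," *Israel J. Math.*, vol. 57, 1987.

[9] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," *Advances in Neural Information Processing Systems*, 2013.

[10] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[11] J. Frisch, "Points de platitude d'un morphisme d'espaces analytiques complexes," *Invent. Math.*, vol. 4, 1967.

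[12] B. D. O. Anderson and J. B. Moore, "Detectability and stabilizability of time-varying discrete-time linear systems," *SIAM J. Control Optim.*, vol. 19, 1981.

[13] A. H. Lightstone and A. Robinson, *Nonarchimedean Fields and Asymptotic Expansions*. North-Holland, 1975.

[14] S. Bosch, U. Güntzer, and R. Remmert, *Non-Archimedean Analysis*. Springer, 1984.
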